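# Consequence-based Reasoning for $\mathcal{ALCHOIQ}$ in Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a consequence-based calculus that decides subsumption and classifies $\mathcal{ALCHOIQ}$ ontologies, with numbers written in unary, in deterministic doubly exponential time. This improves the triple exponential bound of Tena Cucala, Cuenca Grau and Horrocks and solves a problem that they left open. The running time is $|\mathcal O|^{O(1)}\cdot 2^{2^{O(k)}}$, where $k$ is the size of the signature of the normalised ontology $\mathcal O$ plus the sum of its numbers. Under the Exponential Time Hypothesis, $O(k)$ cannot be replaced by $o(k)$. The calculus is also pay-as-you-go: with a suitable initialisation and expansion strategy, it takes exponential time on $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$, $\mathcal{ALCHOI}$ and Horn-$\mathcal{ALCHOIQ}$, and polynomial time on $\mathcal{ELHO}$.

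## 1 Introduction

Description logics (DLs) are the formal basis of the ontology language OWL. Their central reasoning tasks are deciding whether one concept is subsumed by another, and classification, which asks for all subsumptions between concept names. The DL $\mathcal{ALCHOIQ}$ has Boolean connectives, role hierarchies, nominals, inverse roles and number restrictions. Its subsumption problem is coNExpTime-complete [Tobies, 2001], so it is solvable in doubly exponential time. Reaching this bound with a calculus of the kind used in reasoners has proved difficult.

Tableau, hypertableau and resolution calculi [Horrocks and Sattler, 2005; Motik et al., 2009; Kazakov and Motik, 2006] give new names to the elements that cannot be placed in a tree-shaped part of a model. Doubly exponentially many such names can arise [Motik et al., 2009]. Other procedures count elements of each kind and check linear constraints on the counts. Pratt-Hartmann [2005] used this method for two-variable logic with counting. It has been adapted to DLs in an ExpSpace tableau algorithm [Le Duc et al., 2012] and in mosaic techniques [Gogacz et al., 2019]. These procedures search for a model, one satisfiability test at a time.

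*Consequence-based* (CB) calculi instead saturate sets of entailed clauses, distributed over *contexts*, and obtain many subsumptions in one run. They originated with $\mathcal{EL}$ [Baader et al., 2005] and were developed for expressive Horn DLs [Kazakov, 2009; Ortiz et al., 2010]. Later calculi cover $\mathcal{ALCI}$ [Simančík et al., 2014], $\mathcal{ALCHIQ}$ [Bate et al., 2018] and $\mathcal{SHOQ}$ [Karahroodi and Haarslev, 2017].

Tena Cucala et al. [2018] gave the first CB calculus for $\mathcal{ALCHOIQ}$, and later extended it to self-restrictions and disjoint roles [2021]. It is worst-case optimal on the standard proper fragments. On the full logic its clauses range over doubly exponentially many additional nominals, which leads to a triple exponential bound. They left the design of a doubly exponential algorithm as an open problem. To our knowledge, no CB calculus with that bound has been given since.

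In this paper we construct one, for numbers in unary as in their work. Our calculus names an element only when a context is shown to have at most one instance. The remaining non-tree elements are handled in *tally contexts*, which record how many elements and edges of each kind a set contains, without identifying its members. Exponentially many atoms then suffice. The rules work by hyperresolution, subsumption tests and comparison of counters, and call no satisfiability or integer programming procedure. On the five standard fragments, run as specified in Proposition 2, tally contexts are never created and the calculus is worst-case optimal. We also prove a conditional lower bound for the full logic, and extend the doubly exponential upper bound to self-restrictions and disjoint roles.

## 2 Preliminaries

**Clauses.** A clause $\Gamma\to\Delta$ has a conjunction of atoms as its body and a disjunction of atoms as its head, both treated as sets. A set $M$ of atoms *satisfies* it if $\Gamma\not\subseteq M$ or $M\cap\Delta\neq\emptyset$. A clause $\Gamma'\to\Delta'$ *subsumes* it if $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$. We write $\Gamma\to\Delta\mathrel{\hat\in}\mathcal S$ if some clause in $\mathcal S$ subsumes it.

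**Description logics.** We use the normal form of Tena Cucala et al. [2018]. An $\mathcal{ALCHOIQ}$ ontology $\mathcal O$ is a finite set of axioms from Table 1, with numbers in unary. It is

- $\mathcal{ALCHIQ}$ if it has no axioms DL7 or DL8;
- $\mathcal{ALCHOQ}$ if it has no axioms DL6;
- $\mathcal{ALCHOI}$ if it has no axioms DL4, and $n=1$ in DL2;
- Horn if each DL1 has at most one disjunct, and $n=1$ in DL4;
- $\mathcal{ELHO}$ if it is Horn, $\mathcal{ALCHOQ}$ and $\mathcal{ALCHOI}$.

Let $k\le|\mathcal O|$ be the number of concept names, role names and individuals in $\mathcal O$, plus the sum of the numbers $n$ in its axioms. A *query clause* contains only atoms $B(x)$ with $B$ a concept name of $\mathcal O$.

| | Axiom | Translation |
|---|---|---|
| DL1 | $\sqcap_i B_i\sqsubseteq\sqcup_j B'_j$ | $\bigwedge_i B_i(x)\to\bigvee_j B'_j(x)$ |
| DL2 | $B_1\sqsubseteq{\ge}n\,S.B_2$ | $B_1(x)\to\exists y\,f_i(x,y)$; $\ f_i(x,y)\to S(x,y)$; $\ f_i(x,y)\to B_2(y)$; $\ f_i(x,y)\wedge f_j(x,y)\to\bot$ for $i\ne j$ |
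| DL3 | $\exists S.B_1\sqsubseteq B_2$ | $S(x,y)\wedge B_1(y)\to B_2(x)$ |
| DL4 | $B_1\sqsubseteq{\le}n\,S.B_2$ | $B_1(x)\wedge S(x,y)\wedge B_2(y)\to\bigvee_i f_i(x,y)$ |
| DL5 | $S_1\sqsubseteq S_2$ | $S_1(x,y)\to S_2(x,y)$ |
| DL6 | $S_1\sqsubseteq S_2^-$ | $S_1(x,y)\to S_2(y,x)$ |
| DL7 | $\{o\}\sqsubseteq B$ | $N_o(x)\to B(x)$ |
| DL8 | $B\sqsubseteq\{o\}$ | $B(x)\to N_o(x)$ |

*Table 1: Axioms and their translations. Each DL2 or DL4 axiom has its own fresh features $f_1,\dots,f_n$.*

A *model* satisfies the translation, interprets each $N_o$ as a singleton, and interprets each *feature* $f$ as a partial function. Every such model gives a model of $\mathcal O$ in the usual sense. Conversely, a usual model is expanded by letting the features enumerate the successors in question. Rudolph and Glimm [2010] use a similar translation. The clauses in Table 1 with $y$ free are *pair clauses*.

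For each individual $o$, we assume that $\mathcal O$ contains $\top\sqsubseteq B_\top$, $B_\top\sqsubseteq{\ge}1\,U.B_o$ and $B_o\sqsubseteq\{o\}$. Adding these axioms with fresh symbols preserves the fragments and the entailed query clauses, and changes $k$ by a constant factor. They force $N_o$ to be non-empty.

Let $m$ be the number of features. Except in query clauses, concept names from now on include the $N_o$ and $\lceil\log_2(m^2+1)\rceil$ *spare* names that occur in no axiom.

**Types and links.** A *type* is a set of concept names. A *pair atom* is $A(x)$, $A(y)$, $R(x,y)$ or $R(y,x)$, where $A$ is a concept name and $R$ is a role name or feature. A *link* $\ell$ is a set of pair atoms containing $f(x,y)$ for some feature $f$. Its *target type* is $\{A\mid A(y)\in\ell\}$.

A link is *tight* if it also contains $g(y,x)$ for some feature $g$, and *loose* otherwise. Swapping $x$ and $y$ in a tight link $\ell$ gives its *reverse* $\ell^-$. A *token* is a type or a tight link. An element $d$ of a model *offers* its type, and each tight link that equals the set of pair atoms true of some pair $(d,e)$.

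Elements $d,e$ are *tight neighbours* if $f(d)=e$ and $g(e)=d$ for some features $f,g$. A model is *proper* if distinct tight neighbours of the same element always have different types. Any model becomes proper when the spare names are reinterpreted suitably (Lemma 1). Tight links, proper models and the stars defined below are variants of the invertible messages, chromatic structures and star-types of Pratt-Hartmann [2005].

## 3 A Doubly Exponential CB Algorithm for $\mathcal{ALCHOIQ}$

The calculus has two groups of rules. The first group uses contexts and expansion strategies in the manner of Simančík et al. [2014] and Bate et al. [2018]. It also recognises conjunctions with at most one instance, an idea used for Horn DLs by Ortiz et al. [2010]. As in [Kazakov et al., 2012], consequences about nominals may assume that the query concept is non-empty.

The second group starts only if an element may be a tight neighbour of a named element and has not itself been named. It rests on the fact that as many elements offer $\ell$ as offer $\ell^-$. If a finite set of elements is short of some link, then an element outside the set offers that link. The rules derive what follows from every possible choice of that element. Repairing a defect one vector at a time is a known way of solving linear Diophantine systems [Contejean and Devie, 1994].

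### 3.1 Definition of the Calculus

Fix an ontology $\mathcal O$. Derived clauses speak about an element $x$ and its feature values.

**Definition 1.** The *local atoms* are $\mathsf{Fin}(x)$ and the atoms obtained from pair atoms by replacing $y$ with $f(x)$, for a feature $f$. An atom mentioning $f(x)$ is false where $f$ is undefined. In a model, $\mathsf{Fin}(x)$ holds on the least set $X$ such that

1. $X$ contains the instances of all $N_o$; and
2. for each tight link $\ell$, if all elements offering $\ell^-$ are in $X$, then so are all elements offering $\ell$.

A *star* $s$ is a set of local atoms, and $\bar s$ is the set of the other local atoms. The type of $s$ is $\mathsf{tp}(s)=\{A\mid A(x)\in s\}$. For each $f$ with $f(x,f(x))\in s$, the star has the link
$$\ell_f(s)=\{\varphi\mid\varphi\text{ is a pair atom and }\varphi\{y\mapsto f(x)\}\in s\}.$$
A star *offers* its type and its tight links.

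Thus $g(x,f(x))$ says that $g(x)=f(x)$, and $g(f(x),x)$ says that $g(f(x))=x$. The star of an element consists of the local atoms true there, and it offers the same tokens as the element.

Contexts communicate through channels.

**Definition 2.** A *channel* $c$ has a guard $\gamma_c$, an interface $I_c$ and a translation $\sigma_c$. For features $f,g$ there are two kinds.

- For $c=(f,*)$, the guard is $f(x,f(x))$, the interface consists of the atoms $A(x)$ with $A$ a concept name, and $\sigma_c$ replaces $x$ by $f(x)$.
- For $c=(f,g)$, the guard is $g(f(x),x)$, the interface consists of the atoms $\varphi\{y\mapsto g(x)\}$ with $\varphi$ a pair atom, and $\sigma_c$ replaces the arguments $x$ and $g(x)$ by $f(x)$ and $x$, respectively.

A *core* is a set of concept atoms $A(x)$ or a subset of an interface. The set $\mathcal G$ of *global atoms* contains

- $[K]\alpha$ for each core $K$ and local atom $\alpha$, meaning that some element satisfies $K\wedge\alpha$; and
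- $E_j(\tau)$ for each type $\tau$ and $1\le j\le m$, meaning that at least $j$ elements have type $\tau$.

Translations leave global atoms unchanged.

**Definition 3.** A *tally* $t$ assigns a natural number to each token and to $\mathsf{Fin}$. Its *size* is the sum of $t(\tau)$ over all types $\tau$. The tally $\chi_s$ of a star is $1$ on the tokens that $s$ offers, $1$ on $\mathsf{Fin}$ if $\mathsf{Fin}(x)\in s$, and $0$ elsewhere. The tally of a finite set of elements is the sum of the tallies of their stars. If there are $\iota$ individuals, $\lambda$ tight links and $\theta$ types, let
$$b=\iota\,2^{\lambda},\qquad L=b+m\theta .$$

**Definition 4.** A *context structure* has a set of cores called *names*, and the following contexts $v$, each with a clause set $\mathcal S_v$.

- *Ordinary contexts* have pairwise different cores $\mathsf{core}_v$ and are connected by edges $\langle u,v,c\rangle$ labelled with channels. One of them is the *query context* $q$.
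- There may be a *root context* $r$, whose core is empty.
- If $r$ exists, there are *tally contexts*, each identified with a tally.

Clauses in tally contexts use only global atoms. The other contexts use local and global atoms. An atom $\alpha$ is *certain* in $v$ if $\top\to\alpha\in\mathcal S_v$, *possible* in $v$ if it occurs in a head in $\mathcal S_v$, and *assumed* in $v$ if $\alpha\to\alpha\mathrel{\hat\in}\mathcal S_v$.

**Definition 5.** A context structure is *sound* if the following hold in every proper model in which $\mathsf{core}_q$ has an instance.

1. Each name has at most one instance.
2. If $v$ is ordinary or the root, then $\mathcal S_v$ holds at every instance of $\mathsf{core}_v$.
3. If a tally context $t$ is the tally of some finite set of elements, then $\mathcal S_t$ holds.

We next list the clauses with which the calculus resolves. For a type $\tau$ and a term $w$, writing $\tau(w)$ in a body means that $A(w)$ is put in the body for each $A\in\tau$, and in the head for each $A\notin\tau$.

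**Definition 6.** In the following, $f,f',g,g'$ range over features. The *local axioms* are:

- **L1.** The clauses of Table 1 without $y$; each pair clause under $\{y\mapsto f(x)\}$ and under $\{x\mapsto f(x),y\mapsto x\}$; and $\Gamma\to f(x,f(x))$ for each formula $\Gamma\to\exists y\,f(x,y)$ of the translation.
- **L2.** $\alpha\to f(x,f(x))$ and $g(x,f(x))\wedge\alpha\to\alpha'$, where $\alpha$ mentions $f(x)$ and $\alpha'$ has $g(x)$ in its place.

For names $K,K'$, the *name axioms* are:

- **N1.** $K\wedge A(x)\to[K]A(x)$ for concept names $A$, and $K\wedge g(f(x),x)\wedge\alpha\to[K]\alpha$ for $\alpha$ mentioning $f(x)$.
- **N2.** $K\wedge[K]\alpha\to\alpha$ for local atoms $\alpha$.
- **N3.** $\gamma_c\wedge K\sigma_c\wedge\gamma_{c'}\wedge K'\sigma_{c'}\wedge\bigwedge_{\alpha\in K'}[K]\alpha\to f'(x,f(x))$, where $c,c'$ have first components $f,f'$, and $K\subseteq I_c$, $K'\subseteq I_{c'}$.

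For individuals $o$ and types $\tau$, the *root axioms* are:

- **R1.** $N_o(x)\to\mathsf{Fin}(x)$.
- **R2.** $g(f(x),x)\wedge g'(f'(x),x)\wedge\tau(f(x))\wedge\tau(f'(x))\to f'(x,f(x))$.
- **R3.** $\tau(x)\to E_1(\tau)$.
- **R4.** $\bigwedge_{i\le j}\big(f_i(x,f_i(x))\wedge\tau(f_i(x))\big)\to E_j(\tau)\vee\bigvee_{h<i\le j}f_h(x,f_i(x))$, for distinct features $f_1,\dots,f_j$ and $j\ge1$.

To *resolve* a clause $\alpha_1\wedge\dots\wedge\alpha_n\to\Delta$ in $v$ is to choose premises $\Gamma_i\to\Delta_i\vee\alpha_i\in\mathcal S_v$ with $\alpha_i\notin\Delta_i$, and to add
$$\textstyle\bigwedge_i\Gamma_i\to\Delta\vee\bigvee_i\Delta_i$$
to $\mathcal S_v$. A clause that some rule allows to be resolved in $v$ is a *side clause* of $v$, whether or not premises for it exist.

The rules use three further notions.

**Definition 7.** An *expansion strategy* is a polynomial-time function that maps a channel $c$ and a set $K_1\subseteq I_c$ to a set $\mathsf{strat}(c,K_1)\subseteq K_1$. The *eager* strategy returns $K_1$.

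An ordinary context $v$ is *exposed* if, for some channel $c=(f,g)$ and name $K\subseteq I_c$, all atoms in $\{\gamma_c\}\cup K\sigma_c$ are possible in $v$. It is *definitely exposed* if, for some such $c$ and $K$, they are all certain.

A tally $t$ *lacks* a tight link $\ell$ *under* $\emptyset$ if $t(\ell)<t(\ell^-)$. It lacks a type $\tau$ under $\{E_j(\tau)\}$ if $t(\tau)<j$ and $E_j(\tau)$ is possible in $q$.

Tables 2 and 3 give the rules. An ordinary context is created with the clauses $\top\to\alpha$ for $\alpha$ in its core, and a tally context is created with no clauses. A clause is added only if no clause of its context subsumes it, and a rule is applicable only if it changes the structure. Note that once $C\mathrel{\hat\in}\mathcal S_v$ holds, it continues to hold.

| Rule | Definition |
|---|---|
| Hyper | Resolve a local axiom or a name axiom in an ordinary context. |
| Succ | Let $\gamma_c$ be possible in an ordinary context $u$. Let $K_1$ and $K_2$ consist of the $\alpha\in I_c$ such that $\alpha\sigma_c$ is certain and possible in $u$, respectively. Suppose that no edge $\langle u,v,c\rangle$ has all of $K_2$ assumed in $v$. Take the ordinary context $v$ with core $\mathsf{strat}(c,K_1)$, creating it if necessary. Add $\langle u,v,c\rangle$, and add $\alpha\to\alpha$ to $\mathcal S_v$ for each $\alpha\in K_2\setminus\mathsf{core}_v$. |
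| Pred | If $\langle u,v,c\rangle$ is an edge, $\Gamma\to\Delta\in\mathcal S_v$ and $\Gamma\cup\Delta\subseteq I_c\cup\mathcal G$, resolve $\gamma_c\wedge(\mathsf{core}_v\wedge\Gamma)\sigma_c\to\Delta\sigma_c$ in $u$. |
| Glob | Let $\alpha\in\mathcal G$ be possible in $q$, and let $v$ be ordinary or the root. Add $\top\to\alpha$ to $\mathcal S_v$ if $\alpha$ is certain in $q$, and $\alpha\to\alpha$ otherwise. |
| Nom | If $v$ is definitely exposed, make $\mathsf{core}_v$ a name. |
| Elim | Delete a clause subsumed by another clause of the same context. |

*Table 2: The basic rules.*

| Rule | Definition |
|---|---|
| Root | Suppose that $r$ does not exist, $v$ is exposed but not definitely exposed, and $\mathsf{core}_v$ is not a name. Create $r$ with $\alpha\to\alpha$ for every local atom $\alpha$, and create the tally context $0$. |
| $r$-Hyper | Resolve a local axiom or a root axiom in $r$. |
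| Fin | Let $c=(f,g)$, $\Gamma\to\Delta\in\mathcal S_r$ and $\Delta'=\Delta\setminus\{\mathsf{Fin}(x)\}$. If $\Gamma\cup\Delta'\subseteq I_c\cup\mathcal G$, resolve $\gamma_c\wedge\Gamma\sigma_c\to\Delta'\sigma_c\vee\mathsf{Fin}(x)$ in $r$. |
| $r$-Pred | Resolve a clause of $\mathcal S_r\cup\mathcal S_0$ in $q$. |
| $t$-Succ | If a tally context $t$ of size at most $L$ lacks a token offered by a star $s$, create the tally context $t+\chi_s$. |
| Clash | If $t(\mathsf{Fin})>b$, or $\sum_{\tau\ni N_o}t(\tau)>1$ for some $o$, add $\top\to\bot$ to $\mathcal S_t$. |
| $t$-Pred | Let a tally context $t$ lack $i$ under $\Lambda$, where $\Lambda\subseteq\Gamma$ and $\Gamma\cup\Delta\subseteq\mathcal G$. Suppose that each star $s$ offering $i$ has $\Gamma\to\Delta\mathrel{\hat\in}\mathcal S_{t+\chi_s}$ or $\Gamma\cup s\to\Delta\cup\bar s\mathrel{\hat\in}\mathcal S_r$. Add $\Gamma\to\Delta$ to $\mathcal S_t$. |

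*Table 3: The counting rules.*

Rule Fin identifies the links that cannot be served by growing a fresh tree. The tally contexts derive which combinations of global atoms are incompatible with balancing these links, and $r$-Pred returns the results to the query context.

### 3.2 The Reasoning Algorithm and its Properties

Let $Q$ and $H$ be sets of atoms allowed in query clauses. The *initial structure* has the names $\{N_o(x)\}$ and a single context $q$, created with core $Q$ and given the clauses $\alpha\to\alpha$ for $\alpha\in H$. A structure is *derived* if the rules produce it from the initial structure, and *saturated* if no rule is applicable. All proofs are in the appendices.

**Theorem 1 (Soundness).** *Every derived structure is sound. In particular, $\mathcal O$ entails every query clause $\Gamma\to\Delta\mathrel{\hat\in}\mathcal S_q$ with $Q\subseteq\Gamma$.*

**Theorem 2 (Completeness).** *Let $\Gamma\to\Delta$ be a query clause entailed by $\mathcal O$, with $Q\subseteq\Gamma\subseteq Q\cup H$. Then $\Gamma\to\Delta\mathrel{\hat\in}\mathcal S_q$ in every saturated derived structure.*

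The algorithm has three steps. *Step 1* fixes an expansion strategy. *Step 2* builds the initial structure. *Step 3* applies rules until the structure is saturated or $\top\to\bot\in\mathcal S_q$, using Succ only when no other rule is applicable.

One run decides all query clauses whose body lies between $Q$ and $Q\cup H$. Taking $Q=\{B(x)\}$ and $H=\emptyset$ gives all subsumers of $B$. Taking $Q=\emptyset$ and putting all query atoms in $H$ classifies $\mathcal O$ in one pass. Our main result is the following bound.

**Theorem 3.** *For every $\mathcal{ALCHOIQ}$ ontology $\mathcal O$, every $Q$ and $H$, and every expansion strategy, the algorithm terminates in time $|\mathcal O|^{O(1)}\cdot2^{2^{O(k)}}$. In particular, its running time is doubly exponential in $|\mathcal O|$.*

The Exponential Time Hypothesis (ETH) [Impagliazzo and Paturi, 2001] implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. Under ETH, the dependence on $k$ is optimal up to the constant in the top exponent.

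**Proposition 1.** *Assuming ETH, no algorithm decides $\mathcal{ALCHOIQ}$ subsumption in time $|\mathcal O|^{O(1)}\cdot2^{2^{o(k)}}$.*

The same rules give the optimal bounds for the fragments.

**Proposition 2.** *In each of the following cases the root is never created, and the algorithm runs*

1. *in exponential time if $\mathcal O$ is $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$ or $\mathcal{ALCHOI}$;*
2. *in exponential time if $\mathcal O$ is Horn, $H=\emptyset$ and the strategy is eager;*
3. *in polynomial time if $\mathcal O$ is $\mathcal{ELHO}$, $H=\emptyset$ and the strategy is eager.*

In the last two cases, one run per concept name classifies $\mathcal O$ within the same bounds.

The logic $\mathcal{ALCHOIQ}^+$ adds the axioms $B\sqsubseteq\exists S.\mathsf{Self}$, $\exists S.\mathsf{Self}\sqsubseteq B$ and $S_1\sqcap S_2\sqsubseteq\bot$.

**Proposition 3.** *With the additions in Appendix E, the algorithm is sound and complete for $\mathcal{ALCHOIQ}^+$ and runs in time $|\mathcal O|^{O(1)}\cdot2^{2^{O(k\log k)}}$. It runs in exponential time if $\mathcal O$ has no individuals.*

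A $\mathcal{SROIQ}$ ontology can be transformed in exponential time into an $\mathcal{ALCHOIQ}^+$ ontology with the same subsumptions between its concept names [Motik et al., 2009; Tena Cucala et al., 2021]. Proposition 3 therefore gives a triple exponential CB algorithm for $\mathcal{SROIQ}$, whose satisfiability problem is N2ExpTime-complete [Kazakov, 2008].

**Example 1.** Take $Q=\{A(x)\}$, $H=\emptyset$, the eager strategy and the axioms
$$A\sqsubseteq{\ge}3\,R.B,\quad B\sqsubseteq{\ge}1\,S.C,\quad C\sqsubseteq\{o\},\quad S\sqsubseteq P^-,\quad C\sqsubseteq{\le}2\,P.B .$$
Let $h$ be the feature of the second axiom, and $g_1,g_2$ those of the last. The context with core $\{B(x)\}$ derives $\top\to N_o(h(x))$ and $\top\to g_1(h(x),x)\vee g_2(h(x),x)$. It is exposed, though not definitely, so Root applies.

Consider a tally of three stars that contain $B(x)$ and satisfy the local axioms. The reverse of each of their $h$-links contains $C(x)$ and one of $g_1(x,y)$, $g_2(x,y)$. A star satisfying the local axioms offers at most two such reverses, and it contains $N_o(x)$ if it offers any. The tally therefore lacks a link until it counts $N_o$ twice, and then Clash applies. Rule $t$-Pred carries the contradiction back to $\mathcal S_0$, in clauses such as $E_3(\tau)\to\bot$ with $B\in\tau$. Together with the consequences of R4, these yield $\top\to\bot$ in $q$. No instance of $B$ has been named. ◁

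## 4 Conclusion and Future Work

Consequence-based reasoning in $\mathcal{ALCHOIQ}$ is possible in doubly exponential time without losing optimality on the standard fragments. Our results concern worst-case behaviour, and the calculus has not been implemented. It has no ordering restrictions, and its counting rules range over complete stars. A practical version should restrict both kinds of inference. It also remains to treat binary numbers directly, and to create the root only on demand for $\mathcal{ALCHOIQ}^+$ ontologies with individuals.

## A Properties of models

**Lemma 1.** *Every model can be made proper by reinterpreting the spare names.*

*Proof.* Join two distinct elements if they have a common tight neighbour. Each element has at most $m$ tight neighbours, so this graph has degree at most $m^2$. Colour it greedily with $m^2+1$ colours along a well-ordering, and encode the colours by the spare names. ∎

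**Lemma 2.** *In every model, the elements offering a tight link $\ell$ are in bijection with those offering $\ell^-$. Moreover, at most $b$ elements satisfy $\mathsf{Fin}(x)$.*

*Proof.* Let $f(x,y),g(y,x)\in\ell$. If $d$ offers $\ell$, then $f(d)$ offers $\ell^-$ and $g(f(d))=d$. The symmetric statement also holds, so $f$ and $g$ give inverse bijections.

To construct the set $X$ of Definition 1, start with the at most $\iota$ instances of the $N_o$. While some $\ell$ violates condition 2, add all elements offering $\ell$. They are in bijection with a subset of the current set, so its size at most doubles. Each of the $\lambda$ tight links is used at most once. ∎

## B Proof of soundness

Fix a proper model in which $Q$ has an instance. The initial structure meets Definition 5, as do new contexts and clauses $\alpha\to\alpha$. Deleting clauses does no harm. Resolving preserves condition 2 whenever the side clause holds at all elements. We check the side clauses and the remaining rules.

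(Hyper, $r$-Hyper) Every pair clause has a binary atom in its body. Its instances in L1 thus hold vacuously where $f$ is undefined, and by Table 1 elsewhere. The other local axioms, and N1, R1, R3 and R4, follow from the meaning of their atoms. Axiom R2 holds because the model is proper, and N2 holds because $K$ has at most one instance.

If the body of N3 holds at $d$, then $f(d)$ is the only instance of $K$. The atoms $[K]\alpha$ show that it satisfies $K'$. So does $f'(d)$, and hence $f(d)=f'(d)$.

(Pred) If $\gamma_c$ holds at $d$ and $c$ has first component $f$, then an atom $\alpha\in I_c$ holds at $f(d)$ exactly when $\alpha\sigma_c$ holds at $d$. Apply condition 2 for $v$ at $f(d)$.

(Glob) A global atom certain in $q$ is true, since $Q$ has an instance.

(Nom) Let $c=(f,g)$ and $K$ witness definite exposure. For each instance $d$ of $\mathsf{core}_v$, the element $f(d)$ is the only instance $e$ of $K$, and $d=g(e)$. So there is at most one such $d$.

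(Fin) Suppose that $d$ satisfies $\gamma_c\wedge\Gamma\sigma_c$ and no atom of $\Delta'\sigma_c$. Let $\ell$ be the set of pair atoms true of $(d,f(d))$. Every element offering $\ell^-$ agrees with $f(d)$ on $I_c$, so it satisfies $\Gamma$ and no atom of $\Delta'$. By the premise, it satisfies $\mathsf{Fin}(x)$. By Definition 1, so does $d$.

($r$-Pred) The root has an empty core, and the empty set has tally $0$.

(Clash) No set has tally $t$, by Lemma 2 and because each $N_o$ is a singleton.

($t$-Pred) Suppose that $X$ has tally $t$, that $\Gamma$ is true and that $\Delta$ is false. Some $d\notin X$ offers $i$. For a link this follows from Lemma 2, and for a type it follows from $\Lambda\subseteq\Gamma$. Let $s$ be the star of $d$. The first alternative in the rule contradicts condition 3 for $X\cup\{d\}$. The second contradicts condition 2 for $r$ at $d$.

Thus derived structures are sound. Finally, let $\Gamma\to\Delta$ be a query clause with $Q\subseteq\Gamma$ that is not entailed. By Lemma 1 it fails at an instance of $Q$ in a proper model. Hence no clause of $\mathcal S_q$ subsumes it. ∎

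## C Proof of completeness

Fix a saturated derived structure. Let $\Gamma_0\to\Delta_0$ be a query clause with $Q\subseteq\Gamma_0\subseteq Q\cup H$ that no clause of $\mathcal S_q$ subsumes. We construct a model in which it fails.

### C.1 Construction of model fragments

Let $v$ be ordinary or the root. A *solution* of $v$ is a set of atoms that are possible in $v$, which satisfies all side clauses of $v$ and contains every $\alpha$ with $\top\to\alpha\mathrel{\hat\in}\mathcal S_v$. The next lemma is the usual minimal-model argument for hyperresolution.

**Lemma 3.** *Suppose that all atoms of $\Gamma$ are assumed in $v$, and that no clause of $\mathcal S_v$ subsumes $\Gamma\to\Delta$. Then $v$ has a solution that includes $\Gamma$ and is disjoint from $\Delta$.*

*Proof.* Consider the heads of those clauses in $\mathcal S_v$ whose bodies are included in $\Gamma$. None is included in $\Delta$. Let $M$ be a minimal set that is disjoint from $\Delta$ and meets all these heads.

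If $\alpha\in\Gamma$ or $\top\to\alpha\mathrel{\hat\in}\mathcal S_v$, then one of the heads is included in $\{\alpha\}$, so $\alpha\in M$. By minimality, each $\alpha\in M$ is the only member of $M$ in one of the heads. In particular, $\alpha$ is possible.

Take a side clause with body included in $M$, and resolve it with these witnessing premises. The conclusion has its body in $\Gamma$ and is subsumed in $\mathcal S_v$, so its head meets $M$. The premises contribute no member of $M$ to this head. Hence the head of the side clause meets $M$. ∎

Apply Lemma 3 to $q$ and $\Gamma_0\to\Delta_0$. Write the resulting solution as $s_q\cup G$, where $s_q$ is a star and $G\subseteq\mathcal G$, and let $\bar G=\mathcal G\setminus G$. By Glob, all of $G$ is assumed in every ordinary context, and in the root if it exists. It suffices to build a model realising $\mathsf{tp}(s_q)$.

For a star $s$ and a channel $c$, put
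$$\Gamma_{s,c}=G\cup\{\alpha\in I_c\mid\alpha\sigma_c\in s\},\qquad\Delta_{s,c}=\bar G\cup\{\alpha\in I_c\mid\alpha\sigma_c\notin s\}.$$
Suppose that $f(x,f(x))$ and $\gamma_c$ belong to $s$. Any set of atoms that includes $\Gamma_{s,c}$ and avoids $\Delta_{s,c}$ has the form $s'\cup G$ for a star $s'$. This star offers the target type of $\ell_f(s)$ if $c=(f,*)$, and it offers $\ell_f(s)^-$ if $c=(f,g)$.

### C.2 Combining the fragments

Let $s$ satisfy the local axioms. By L1, its links satisfy the pair clauses in both orientations. If $g(x,y)\in\ell_f(s)$, then L2 gives $\ell_f(s)\subseteq\ell_g(s)$. Hence $f(x,y)\in\ell_g(s)$, and the two links are equal by symmetry. So each atom $g(x,y)$ belongs to at most one link of $s$.

The *request* of a link is its reverse if it is tight, and its target type if it is loose.

**Definition 8.** A *blueprint* consists of a set $\Sigma$ of stars satisfying the local axioms, a set $\mathcal T$ of tokens closed under reversal of links, and a non-empty finite sequence of stars from $\Sigma$, called the *kernel*. Kernel members are counted with multiplicity. A star is *free* if it contains no $N_o(x)$ and offers no link in $\mathcal T$. We require:

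- **B1.** If a link of a star in $\Sigma$ has a request $i\notin\mathcal T$, then a free star in $\Sigma$ offers $i$.
- **B2.** Each $N_o(x)$ belongs to at most one kernel member.
- **B3.** For each link $\ell\in\mathcal T$, equally many kernel members offer $\ell$ and $\ell^-$.
- **B4.** For each $s\in\Sigma$ and type $\tau\in\mathcal T$, the number of links of $s$ with target type $\tau$ is at most the number of kernel members of type $\tau$.
- **B5.** If $\ell,\ell'\in\mathcal T$ are distinct links of one star in $\Sigma$, then no kernel member offers both $\ell^-$ and $(\ell')^-$.

**Lemma 4.** *For every blueprint, some model realises the types of all kernel members.*

*Proof.* Start with one element for each kernel member, labelled with that star. By B3, choose for each link $\ell\in\mathcal T$ a bijection $\pi_\ell$ from the kernel elements whose stars offer $\ell$ to those whose stars offer $\ell^-$. Do this so that $\pi_{\ell^-}=\pi_\ell^{-1}$, using the identity if $\ell=\ell^-$.

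Process the elements breadth-first. Assign targets to the links of an element $d$ in the following order.

1. If $d$ was created for a tight link $\ell$ of an element $p$, then $\ell^-$ gets target $p$.
2. Each link $\ell\in\mathcal T$ gets target $\pi_\ell(d)$.
3. Each remaining link with a request outside $\mathcal T$ gets a new element as its target. By B1, label that element with a free star offering the request.
4. The remaining links are loose and have target types in $\mathcal T$. Each gets a kernel element of its target type that $d$ has not yet used. One exists by B4.

Case 1 concerns only new elements, and case 2 only kernel elements. Every target has the right type. Two further properties hold:

- (a) Distinct links of $d$ have distinct targets. Within case 2 this follows from B5, and otherwise from the construction.
- (b) If a tight link $\ell$ of $d$ has target $e$, then $\ell^-$ is a link of $e$ with target $d$.

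Interpret concept names according to the labels. For each link of $d$ with target $e$, make its binary atoms true of $(d,e)$, and make no other binary atoms true.

Suppose that $f(d,e)$ holds for a feature $f$. It comes from a link of $d$ containing $f(x,y)$, or from a link of $e$ containing $f(y,x)$. The latter link is tight. By (b), in both cases $e$ is the target of the unique link of $d$ containing $f(x,y)$. So $f$ is a partial function.

The unary clauses and the existential formulas hold by L1. Consider a pair clause whose body has a single binary atom and is true of $(d,e)$. That atom comes from a link between $d$ and $e$. Read in the appropriate direction, the link contains the whole body, and hence a head atom.

The only other pair clauses are $f_i(x,y)\wedge f_j(x,y)\to\bot$. No link contains both atoms, so these clauses hold by (a). Each $N_o$ has at most one instance, by B2 and since new elements have free stars. It has at least one by the axioms for $B_o$. ∎

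It remains to find a blueprint with a kernel member of type $\mathsf{tp}(s_q)$.

### C.3 Structures without a root

Suppose that $r$ does not exist. Neither Nom nor Root is applicable, so every exposed context has a name as its core.

Call $s$ a *$v$-star* if $s\cup G$ is a solution of the ordinary context $v$. Let $\Sigma$ be the set of all $v$-stars, for all $v$. It contains $s_q$. For types $\tau$ and tight links $\ell$, let
$$\mathsf{at}(\tau)=\{A(x)\mid A\in\tau\},\qquad\mathsf{at}(\ell)=\bigcup_{g(x,y)\in\ell}\ell\{y\mapsto g(x)\},$$
where $g$ ranges over features. If $s\in\Sigma$ offers $i$, then $\mathsf{at}(i)\subseteq s$. Call $i$ *named* if $\mathsf{at}(i)$ includes a name.

**Lemma 5.** *If $i$ is the request of a link of $s\in\Sigma$, then for some $v$ with $\mathsf{core}_v\subseteq\mathsf{at}(i)$, a $v$-star offers $i$.*

*Proof.* Let $s$ be a $u$-star and let the link be $\ell_f(s)$. Take $c=(f,*)$ if the link is loose, and $c=(f,g)$ with $g(y,x)\in\ell_f(s)$ otherwise. All atoms of $s$ are possible in $u$. As Succ is not applicable, there is an edge $\langle u,v,c\rangle$ with all of $\Gamma_{s,c}$ assumed in $v$. The atoms of $\mathsf{core}_v\sigma_c$ were certain in $u$ when this edge was added, so they belong to $s$. This also gives $\mathsf{core}_v\subseteq\mathsf{at}(i)$.

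If a clause of $\mathcal S_v$ subsumed $\Gamma_{s,c}\to\Delta_{s,c}$, then Pred would give a side clause of $u$ that is false in $s\cup G$. So Lemma 3 applies, and it gives the required star. ∎

Every name is a core, so it mentions at most one term $g(x)$. This has the following consequence.

(†) Let $s\in\Sigma$, and let $i$ be the target type or the reverse of $\ell_f(s)$. If a name $K$ is included in $\mathsf{at}(i)$, then some channel $c$ with first component $f$ has $K\subseteq I_c$ and $\{\gamma_c\}\cup K\sigma_c\subseteq s$. If $i$ is the reverse, $c$ can be chosen of the form $(f,g)$.

For a type, take $c=(f,*)$. For a reverse, take the feature $g$ whose term $g(x)$ occurs in $K$. If there is none, take any $g$ with $g(x,y)\in i$.

**Lemma 6.** *If a $v$-star offers a tight link $\ell$ and $\ell^-$ is named, then $\mathsf{core}_v$ is a name. Moreover, a tight link offered by a star in $\Sigma$ is named if and only if its reverse is named.*

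*Proof.* In the first claim, $v$ is exposed by (†). For the second, let $\ell$ be named and offered in $\Sigma$. Lemma 5 gives a $v$-star offering $\ell^-$, with $\mathsf{core}_v\subseteq\mathsf{at}(\ell^-)$. By the first claim, $\mathsf{core}_v$ is a name, so $\ell^-$ is named. The converse follows because, by Lemma 5, the offered links are closed under reversal. ∎

The *profile* of $s$ consists of its concept atoms $A(x)$ and its atoms that mention some $f(x)$ with $\ell_f(s)$ tight. It determines the tokens that $s$ offers, and it includes $\mathsf{at}(i)$ for each such token $i$.

**Lemma 7.** *If $s,s'\in\Sigma$ include the same name $K$, they have the same profile.*

*Proof.* For each $\alpha$ in the profile of $s$, N1 gives $[K]\alpha\in G$, and N2 then gives $\alpha\in s'$. This covers the atoms witnessing tightness, so the profile of $s$ is included in that of $s'$. The other inclusion is symmetric. ∎

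Let $\mathcal T$ consist of the named tokens offered by stars in $\Sigma$. It is closed under reversal by Lemmas 5 and 6. Among the stars in $\Sigma$ that offer a token in $\mathcal T$, put one of each profile in the kernel. Add $s_q$ if it offers no such token. Some kernel member then has type $\mathsf{tp}(s_q)$. We check the conditions.

**B1.** For a request $i\notin\mathcal T$, take the $v$-star $s'$ from Lemma 5. The token $i$ is not named. Hence $\mathsf{core}_v$ is not a name, and $s'$ contains no $N_o(x)$, since its concept atoms $A(x)$ lie in $\mathsf{at}(i)$. By Lemma 6, $s'$ offers no named link. So $s'$ is free.

**B2 and B3.** By Lemma 7, each token in $\mathcal T$ is offered by exactly one kernel member, and each $N_o(x)$ belongs to at most one.

**B4 and B5.** Consider links $\ell_f(s)$ and $\ell_{f'}(s)$ of some $s\in\Sigma$. Let $i,i'\in\mathcal T$ be either their target types or their reverses, and suppose that one star $s'\in\Sigma$ offers both. Choose names $K\subseteq\mathsf{at}(i)$ and $K'\subseteq\mathsf{at}(i')$. Both are included in the profile of $s'$, so N1 gives $[K]\alpha\in G$ for all $\alpha\in K'$. By (†) and N3, $f'(x,f(x))\in s$, so the two links are equal. For reverses, this proves B5. For $i=i'=\tau$, it shows that $s$ has at most one link with target type $\tau$, which proves B4.

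### C.4 Structures with a root

Now suppose that $r$ exists. Let $\Sigma$ consist of the stars $s$ such that $s\cup G$ satisfies all side clauses of $r$. Every local atom is assumed in $r$, so Lemma 3 gives
$$s\notin\Sigma\quad\Longrightarrow\quad G\cup s\to\bar G\cup\bar s\mathrel{\hat\in}\mathcal S_r.\tag{$*$}$$
By $r$-Pred, $s_q\cup G$ satisfies $\mathcal S_r\cup\mathcal S_0$. Hence $s_q\in\Sigma$ by $(*)$, and $G$ satisfies $\mathcal S_0$.

Let $\Sigma^\circ$ consist of the stars in $\Sigma$ without $\mathsf{Fin}(x)$. Let $\mathcal T$ consist of all types, and all tight links offered by no star in $\Sigma^\circ$. By R1, the stars in $\Sigma^\circ$ are free.

**Lemma 8.** *$\mathcal T$ is closed under reversal.*

*Proof.* It suffices to show that its complement is closed under reversal. Let $s\in\Sigma^\circ$ offer $\ell=\ell_f(s)$ with $g(y,x)\in\ell$, and let $c=(f,g)$. If a clause of $\mathcal S_r$ subsumed $\Gamma_{s,c}\to\Delta_{s,c}\vee\mathsf{Fin}(x)$, then rule Fin would give a side clause of $r$ that is false in $s\cup G$. So Lemma 3 yields a star in $\Sigma^\circ$ offering $\ell^-$. ∎

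A *defect* of a tally $t$ is a link $\ell\in\mathcal T$ with $t(\ell)<t(\ell^-)$, or a type $\tau$ with $t(\tau)<j$ for some $E_j(\tau)\in G$. Call a tally context $t$ *open* if $G$ satisfies $\mathcal S_t$. Equivalently, no clause of $\mathcal S_t$ subsumes $G\to\bar G$.

**Lemma 9.** *There are $s_1,\dots,s_n\in\Sigma$ such that $\chi_{s_1}+\dots+\chi_{s_n}$ is an open tally context without defects.*

*Proof.* Start with the open context $0$. We repeatedly add a star from $\Sigma$ that offers a defect of the current tally, keeping the tally open.

Suppose that $n$ steps have led to $t$. Each step for a link adds a star containing $\mathsf{Fin}(x)$, by the definition of $\mathcal T$. As $t$ is open and Clash is not applicable, there have been at most $b$ such steps. Each step for a type $\tau$ increases its count from a value below $m$, so there have been at most $m\theta$ of those. Hence the size $n$ of $t$ is at most $L$.

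Let $i$ be a defect of $t$. Then $t$ lacks $i$ under a subset of $G$. By $t$-Succ, the context $t+\chi_s$ exists for every star $s$ offering $i$. Suppose that each such $s$ is outside $\Sigma$ or gives a context that is not open. By $(*)$, the conditions of $t$-Pred then hold for $G\to\bar G$. So $G\to\bar G\mathrel{\hat\in}\mathcal S_t$, contradicting that $t$ is open.

Thus we can continue whenever there is a defect. Since $n\le L$ at every stage, the process reaches a tally without defects. ∎

Take $s_1,\dots,s_n$ as the kernel. By R3, $E_1(\mathsf{tp}(s_q))\in G$, so some kernel member has type $\mathsf{tp}(s_q)$. We check the conditions.

- **B1** holds because every token outside $\mathcal T$ is offered by a star in $\Sigma^\circ$.
- **B2** holds by Clash, since the final tally is open.
- **B3** holds because neither $\ell$ nor $\ell^-$ is a defect.
- For **B4**, let $s\in\Sigma$ have $j\ge1$ distinct links with target type $\tau$. Apply R4 with one feature from each link. This gives $E_j(\tau)\in G$, and $\tau$ is not a defect.
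- For **B5**, two tight links whose reverses are offered by one star have the same target type. If they are links of one star in $\Sigma$, they are equal by R2.

With or without a root, Lemma 4 now gives a model with an element of type $\mathsf{tp}(s_q)$. This element satisfies $\Gamma_0$ and no atom of $\Delta_0$, which proves Theorem 2. ∎

## D Complexity results

### D.1 Proof of Theorem 3

There are $O(k)$ pair atoms and $O(k^2)$ local atoms. Hence there are $2^{O(k)}$ tokens and cores, and $2^{O(k^2)}$ stars. The total number $a$ of local and global atoms is $2^{O(k)}$, so there are at most $4^a=2^{2^{O(k)}}$ clauses.

There are $2^{O(k)}$ ordinary contexts, edges and names. Each tally context is a sum of at most $L+1$ tallies of stars, where $L=2^{2^{O(k)}}$. The number of tally contexts is therefore at most
$$(L+2)^{\lambda+\theta+1}=2^{2^{O(k)}}.$$

No clause is added twice to a context, since it remains subsumed after deletion. Every rule application adds a context, edge, name or clause, or deletes a clause. So there are $2^{2^{O(k)}}$ applications.

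It remains to find an applicable rule. A resolution step is determined by a context, a side clause and at most $a$ premises, which gives at most $4^{a(a+1)}$ candidates per context. For $t$-Pred, enumerate $t,i,\Gamma,\Delta$, and test the two alternatives separately for each star. The conditions of the other rules can be tested by direct enumeration. Once the local axioms have been generated in polynomial time, each search takes time $2^{2^{O(k)}}$. ∎

### D.2 Proof of Proposition 2

**The three non-Horn fragments.** In $\mathcal{ALCHIQ}$ there are no initial names, so no context is ever exposed.

For $\mathcal{ALCHOI}$, call the atoms $g(f(x),x)$ with $g$ a feature *backward*. For $\mathcal{ALCHOQ}$, call all atoms $R(f(x),x)$ backward, where $R$ is a role name or feature. In both cases, also call $[K]\alpha$ backward if $\alpha$ is.

Every local or name axiom with a backward atom in its head has one in its body. The only exceptions would come from DL4 in the first case and from DL6 in the second, and these axioms are absent. Rule Glob, and rules Succ and Pred on channels $(f,*)$, cannot introduce the first backward head atom. Channels $(f,g)$ and exposure both need a backward atom to be possible already. By induction, no backward atom is ever possible and no context is exposed.

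So in all three fragments Nom and Root never apply. Only local atoms and the atoms $[\{N_o(x)\}]\alpha$ occur, and there are polynomially many of these. The argument of Section D.1, with $a$ polynomial and no tally contexts, gives an exponential bound.

**Horn ontologies.** We claim that every derived clause is $\top\to\alpha$ or $\top\to\bot$. This holds initially because $H=\emptyset$. While it holds, possible atoms are certain. Hence Root does not apply, Glob adds only unit clauses, and Succ has $K_1=K_2=\mathsf{core}_v$. Every side clause has at most one head atom, so resolving also preserves the claim.

There are thus $2^{O(k)}$ clauses in each of $2^{O(k)}$ contexts. There are exponentially many side clauses, each with at most one choice of premises in a given context. The running time is exponential.

**$\mathcal{ELHO}$ ontologies.** Both preceding arguments apply. Only channels $(f,*)$ are used, and the only possible global atoms are of the form $[\{N_o(x)\}]A(x)$. Let $B_f$ be the concept $B_2$ in the DL2 axiom of the feature $f$. We show by induction that every edge labelled $(f,*)$ leads to the context $v_f$ with core $\{B_f(x)\}$.

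Consider the moment before an application of Succ at $u$. No other rule is applicable, and $\top\to\bot\notin\mathcal S_q$. Every context is reachable from $q$, along edges whose guards and translated cores were certain when they were added. By Pred, no context contains $\top\to\bot$. By Pred and Glob, all contexts have the same certain global atoms. By N1 and N2, two contexts that share a certain atom $N_o(x)$ have the same certain concept atoms $A(x)$.

Let $X_f$ be the set of concept names $A$ with $A(x)$ certain in $v_f$ if $u$ has an $(f,*)$-edge, and let $X_f=\{B_f\}$ otherwise. We prove two statements by induction on the order in which clauses entered $\mathcal S_u$:

1. if $A(f(x))$ is certain in $u$, then $A\in X_f$;
2. if $f'(x,f(x))$ is certain in $u$, then $X_f=X_{f'}$.

An atom $A(f(x))$ comes from DL2, L2 or Pred. In the first two cases, statement 1 follows from the induction hypotheses. In the last case, it follows from the definition of $X_f$.

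An atom $f'(x,f(x))$ with $f\ne f'$ comes from L2 or N3. For L2, statement 2 follows by transitivity. For N3, the premises give $N_o\in X_f$, $N_{o'}\in X_{f'}$ and the global atom $[\{N_o(x)\}]N_{o'}(x)$. Both edges exist, since $B_f$ and $B_{f'}$ are concept names of $\mathcal O$. By N2, $N_{o'}(x)$ is certain in both $v_f$ and $v_{f'}$. Hence $X_f=X_{f'}$.

By statement 1, Succ applies only to a feature without an edge from $u$, and then $K_1=\{B_f(x)\}$. This completes the outer induction. There are thus $O(k)$ contexts, each with polynomially many clauses and side clauses, and the running time is polynomial. ∎

### D.3 Proof of Proposition 1

We use the standard way of bounding a concept by a tree rooted at a nominal (cf. [Tobies, 2001]). Let $\phi$ be a non-empty 3-CNF formula with $N$ variables and $O(N^3)$ clauses. Index both its variables and its clauses by strings of $n=O(\log N)$ bits, repeating clauses so that every string indexes a clause.

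An axiom containing $\pm$ stands for two axioms, one with all marked concepts positive and one with all of them negated. For $1\le i\le n$, $1\le j<i$ and $W\in\{X_1,\dots,X_n,Z\}$, take
$$\begin{aligned}
V_0&\sqsubseteq\{o\}, & V_i&\sqsubseteq\exists P^-.V_{i-1},\\
V_{i-1}&\sqsubseteq{\le}1\,P.(V_i\sqcap\pm X_i), & V_i\sqcap\pm X_j&\sqsubseteq\forall P^-.\pm X_j,\\
C_{i-1}&\sqsubseteq\exists R.(C_i\sqcap\pm Y_i), & C_{i-1}\sqcap\pm Y_j&\sqsubseteq\forall R.\pm Y_j,\\
C_n&\sqsubseteq\exists S.V_n, & C_n\sqcap\pm W&\sqsubseteq\forall S.\pm W .
\end{aligned}$$
The $Y_i$ encode a clause, the $X_i$ a variable, and $Z$ a truth value. For each combination of these bits that does not describe a clause together with a variable and value satisfying it, add an axiom making the combination disjoint from $C_n$.

By induction on $i$, two instances of $V_i$ that agree on $X_1,\dots,X_i$ are equal. Indeed, their $P$-predecessors in $V_{i-1}$ coincide, and the at-most restriction applies. Hence $V_n$ and $Z$ define a partial truth assignment. If $C_0$ is non-empty, every clause index occurs at an instance of $C_n$. Its $S$-successor in $V_n$ shows that the assignment satisfies that clause.

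Conversely, a satisfying assignment gives a model made of two full binary trees, one for the $V_i$ and one for the $C_i$. Each clause leaf is joined to the leaf of a variable that satisfies it, and copies that leaf's bits $X_i$ and $Z$. So $C_0\sqsubseteq\bot$ is entailed exactly when $\phi$ is unsatisfiable.

Apart from the conjunctions on left-hand sides, which DL1 permits, there are $O(n)$ distinct subconcepts. The normalised ontology therefore has size $N^{O(1)}$ and $k=O(\log N)$. An algorithm as in the statement would solve 3-SAT in time $2^{N^{o(1)}}$, contradicting ETH. ∎

## E Self-restrictions and disjoint roles

We describe the additions and prove Proposition 3.

**Translation.** Add a feature $\mathsf{id}$, counted in $m$, that models must interpret as the identity. Add $\top\to\exists y\,\mathsf{id}(x,y)$. For each pair atom $\varphi$, add $\mathsf{id}(x,y)\wedge\varphi\to\varphi^-$, where $\varphi^-$ has $x$ and $y$ swapped. Translate the three new kinds of axiom as
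$$B(x)\wedge\mathsf{id}(x,y)\to S(x,y),\qquad S(x,y)\wedge\mathsf{id}(x,y)\to B(x),\qquad S_1(x,y)\wedge S_2(x,y)\to\bot .$$
A star satisfying the local axioms now has exactly one link mentioning $\mathsf{id}$. This link, its *loop*, is tight and equal to its reverse.

**Root.** If $\mathcal O$ has individuals, create the root and the tally context $0$ in Step 2, as rule Root would. Add $O(m\log m)$ further spare names, so that each type $\tau$ encodes one of at least $2m^2+1$ colours $\mathsf{col}(\tau)$, and a list $\mathsf{out}(\tau)$ of $m$ colours. Add the root axiom $s\to\bar s$ for each star $s$ that has

- a link with target type $\tau$ such that $\mathsf{col}(\tau)\notin\mathsf{out}(\mathsf{tp}(s))$; or
- a loose link with target type $\tau$ such that $\mathsf{col}(\mathsf{tp}(s))\in\mathsf{out}(\tau)$.

**Soundness.** In a proper model, draw an arc from $d$ to every element $g(f(d))\ne d$. Out-degrees are at most $m^2$, so every non-empty finite subgraph has a vertex of degree at most $2m^2$. By compactness, the graph can be coloured with $2m^2+1$ colours. Let the list of $d$ enumerate the colours of its feature values, with repetitions if needed.

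If the link from $d$ to $f(d)$ is loose, no $g(f(d))$ equals $d$. So the colour of $d$ is not on the list of $f(d)$, and the new root axioms hold. The expanded model is still proper, and Appendix B applies to these expansions.

**Completeness.** The constructions of the blueprints are unchanged. In Lemma 4, first give the loop of each element $d$ the target $d$, and then treat the other links as before. Property (b) still holds. Property (a) could fail only if case 2 sent another link of $d$ to $d$. Without individuals, $\mathcal T$ is empty, so case 2 does not occur. With individuals, that link would be tight and have the same target type as the loop, contrary to R2.

We claim that a link $\ell$ of $d$ with target $e$ is exactly the set of pair atoms true of $(d,e)$. By (a), the only other source of such atoms is a link $\ell'$ of $e$ with target $d$. If either link is tight, then $\ell'=\ell^-$ by (a) and (b).

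The two links cannot both be loose. Without individuals, a loose link always leads to a later element. With individuals, the new root axioms applied to $\ell'$ put the colour of $d$ on the list of $e$, and applied to $\ell$ they exclude it. This proves the claim. Hence every pair clause holds, whatever the number of binary atoms in its body, and $\mathsf{id}$ is the identity.

**Complexity.** Section D.1 applies with $O(k\log k)$ pair atoms. Without individuals there are no names and no root, so only polynomially many atoms occur and the running time is exponential. ∎
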